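\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\def\rr{\mathbb R}
\def\cc{\mathbb C}
\def\torus{\mathbb T}
\def\erw{\mathbb E}
\def\pp{\mathbb P}
\def\calf{{\mathcal F}}
\def\calh{{\mathcal H}}
\def\caln{{\mathcal N}}
\def\calw{{\mathcal W}}
\def\on{\operatorname}
\def\eps{\varepsilon}

\begin{document}

\title[The fastest rate in the CLT for Haar unitary matrices]{The fastest rate in the central limit theorem for linear statistics of Haar unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how close a linear eigenvalue statistic of an $n\times n$ Haar unitary matrix can be to its Gaussian limit. The infimum of the Wasserstein distance over all real test functions with limiting variance one is asymptotic to $\sqrt e/(\pi\, 2^n (n+1)!\sqrt n)$. The real part of the trace misses this value by an exponentially large factor. The optimal order is attained by an explicit test function that depends on $n$. For a fixed test function, a rate $n^{-cn}$ occurs only for trigonometric polynomials, and in degree $d$ the distance is $n^{-n/d}e^{\on O(n)}$.
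\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be drawn from Haar measure on the unitary group $\on U_n$, and let $f$ be a real function on the unit circle $\torus$ whose Fourier coefficients satisfy
$$0<\sigma^2=\sigma^2(f):=\sum_{j\in\mathbb Z}|j|\,|\hat f_j|^2<\infty .$$
We denote the class of these functions by $\calh$. For $f\in\calh$ the statistic $\on{Tr}f(M_n)-n\hat f_0$ converges in law to $\caln(0,\sigma^2)$ (see \cite{DE}). D\"obler and Stolz \cite{DS} bounded the Wasserstein distance to this limit by $\on O(n^{-(\kappa-1)/(\kappa+5/2)})$ when $\hat f_j=\on O(|j|^{-\kappa})$ with $\kappa>1$. Their rate improves as the class of test functions shrinks. This note asks where such improvements must end: how small can the distance be if $f$ is chosen as favourably as possible?\\

The fastest rates in the literature concern trigonometric polynomials. For these, Johansson \cite{Jo} proved a bound $Cn^{-cn}$ in total variation. Johansson and Lambert \cite{JL} obtained a bound of the form $C^n/\Gamma(n/d+1)$ in degree $d$, and expected the Gamma factor to give the true order. The closest work to ours is that of Courteaut, Johansson and Lambert \cite{CJL}. They showed that the total variation distance between $\on{Tr}M_n$ and its limit is $1/(n+1)!$ up to powers of $n$. Their lower bound rests on Bessel function formulae for this particular statistic.\\

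We prove that the infimum over $f\in\calh$ of the Wasserstein distance, divided by $\sigma$, is asymptotic to
\begin{equation}\label{omega}
\omega_n:=\frac{\sqrt e}{\pi}\cdot\frac{1}{2^n\,(n+1)!\,\sqrt n}.
\end{equation}
In particular, the trace is not the best linear statistic. An $n$-dependent perturbation of $\cos x$ of size $1/n$ reduces the distance by a factor of order at least $2^n/\sqrt n$. The main step towards the lower bound is a rigidity statement: a distance of at most $C^n/n!$ forces the first $n$ Fourier coefficients of $f$ to decay like powers of $n^{-1/2}$. On the way we obtain a converse to Johansson's theorem. We also show that the order expected in \cite{JL} is correct in Wasserstein distance, up to a factor $e^{\on O(n)}$, for every fixed trigonometric polynomial.\\

Only the unitary group is treated, and as in \cite{DS} the comparison is always with the limit law $\caln(0,\sigma^2)$. Section \ref{setup} collects facts about Toeplitz determinants and weighted polynomials. The results are stated in Section \ref{results}. Section \ref{rigid} proves the rigidity statement, Section \ref{lower} the lower bound, and Section \ref{upper} constructs the test functions that match it.

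\section{Set-up and background}\label{setup}

The Wasserstein distance $d_\calw$ of two laws on $\rr$ is the largest difference between their integrals of a $1$-Lipschitz function. It equals the $\on L^1$ distance of the distribution functions. For $f\in\calh$ put
$$\delta_n(f):=\sigma^{-1}\,d_\calw\big(\on{Tr}f(M_n)-n\hat f_0,\ \caln(0,\sigma^2)\big).$$
This quantity is unchanged if $f$ is multiplied by a nonzero constant, shifted by a constant, or composed with a rotation. In all proofs and auxiliary statements $f$ is therefore \emph{normalized}, meaning that $\hat f_0=0$ and $\sigma=1$. We write
$$g(z)=\sum_{j\ge1}g_jz^j:=-\sum_{j\ge1}\hat f_jz^j,\qquad g^*(z):=\sum_{j\ge1}\overline{g_j}z^{-j},$$
so that $f=-g-g^*$ on $\torus$ and $\sum j|g_j|^2=1/2$. With $Z$ standard normal, set
$$S:=\on{Tr}f(M_n),\qquad \Delta(x):=\pp(S\le x)-\pp(Z\le x),\qquad F(t):=1-e^{-t^2/2}\,\erw e^{tS}.$$
Then $\delta:=\delta_n(f)=\|\Delta\|_1$, and by \cite[Thm.\ 2.1]{DE},
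\begin{equation}\label{var}
\erw S^2=2\sum_{j\ge1}(j\wedge n)|g_j|^2 .
\end{equation}

Throughout, $N:=n+1$ and $n$ is large. Positive constants $c,C$ may change from line to line and may depend on a constant $C_0$ in the hypotheses. Unless $f$ is fixed, they do not otherwise depend on $f$. The coefficient of $z^k$ in $u$ is $[z^k]u$. The operator $Q$ deletes all terms of degree at most $n$ from a power series, and $\|\cdot\|_2$ of a power series is the $\ell^2$ norm of its coefficients. On $\rr$ we use $\calf u(s)=\int e^{isx}u(x)\,dx$.

\begin{prop}\label{gessel}
For real $t$ one has $\|e^{tg}\|_2^2\le e^{t^2/2}$ and
$\erw e^{tS}+\|Qe^{tg}\|_2^2\le e^{t^2/2}$.
\end{prop}

\begin{proof}
By Fatou's lemma it suffices to treat trigonometric polynomials. Specialize the Schur functions $s_\lambda$ so that the complete symmetric functions have generating function $e^{-tg}$. Gessel's identity (see \cite{Ge,BO}) says that $\erw e^{tS}$ is the sum of $|s_\lambda|^2$ over partitions with at most $n$ rows. By Cauchy's identity the sum over all partitions is $e^{t^2/2}$. The single column of length $k$ contributes $|[z^k]e^{tg}|^2$.
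\end{proof}

It follows that $|\Delta(x)|\le e^{-x^2/2}$. Integration by parts gives
\begin{equation}\label{laplace}
\int e^{tx}\Delta(x)\,dx=e^{t^2/2}F(t)/t\qquad(t\in\cc).
\end{equation}

For real analytic $f$ let $b_k(t)$ be the $k$-th Fourier coefficient of $e^{t(g-g^*)}$, and put
$$\beta(t)^2:=\sum_{k>n}(k-n)|b_k(t)|^2,\qquad F_0(t):=\sum_{k>n}(k-n)\,b_k(t)\overline{b_k(\bar t)} .$$

\begin{prop}\label{bo}
If $f$ is real analytic, $t\in\cc$ and $\beta(t)\beta(\bar t)\le1$, then
$$|F(t)-F_0(t)|\le\beta(t)^2\beta(\bar t)^2.$$
\end{prop}

\begin{proof}
The Geronimo--Case--Borodin--Okounkov formula \cite{GC,BO} (see also \cite[Thm.\ 1.7]{CJL}) states that $1-F(t)=\det(I-K)$, where
$$K(i,j)=\sum_{l\ge1}b_{i+l}(t)\overline{b_{j+l}(\bar t)}\qquad(i,j\ge n).$$
The trace of $K$ is $F_0(t)$, and its trace norm $x$ is at most $\beta(t)\beta(\bar t)$. The terms of order at least two in the Fredholm series sum to at most $e^x-1-x\le x^2$.
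\end{proof}

The norm $\|u\|_*:=\sum|\hat u_k|+(\sum|k||\hat u_k|^2)^{1/2}$ is submultiplicative. We will often assume that
\begin{equation}\label{A}
f\text{ is real analytic and }\ \sum_{j\le n}2^j|g_j|+(3/2)^n\|Qg\|_*\le C_0 .
\end{equation}
For $p:=g-Qg$ this implies
\begin{equation}\label{tailb}
\|e^{t(g-g^*)}-e^{t(p-p^*)}\|_*\le Ce^{C|t|}\|Qg\|_* .
\end{equation}
By Cauchy's estimate on $|z|=2$, the $k$-th coefficient of $e^{t(p-p^*)}$ is at most $2^{-k}e^{C|t|}$ in modulus. Hence \eqref{A} gives $\beta(t)\le C(2/3)^ne^{C|t|}$, and so
\begin{equation}\label{Fbound}
\beta(t)\le1\quad\text{and}\quad|F(t)|\le2\qquad(|t|\le cn).
\end{equation}
Larger frequencies are handled by Johansson's change of variables (see \cite{Jo} and \cite[Lemma 2.4]{JL}).

\begin{prop}\label{large}
Let $\sum_{j\ge1}2^j|g_j|\le C_0$. For each $c>0$ there is $c'>0$, depending only on $c$ and $C_0$, such that $|\erw e^{isS}|\le e^{-c'n^2}$ for real $s$ with $|s|\ge cn$.
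\end{prop}

\begin{proof}
Let $s\ge cn$. In Weyl's integration formula move each angle $x$ to $x+i\eps f'(x)$, where $\eps>0$ is small. Since $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$, the modulus of each squared sine grows by a factor of at most $1+C\eps^2$. Each Jacobian obeys the same bound. Moreover $\on{Im}f(x+i\eps f'(x))\ge\eps f'(x)^2/2$. The mean of $f'^2$ is at least $1$, so Proposition \ref{gessel}, applied to $f'^2$ after normalization, yields
$$|\erw e^{isS}|\le e^{C\eps^2n^2}\,\erw\exp\big(-\tfrac12cn\eps\on{Tr}f'^2(M_n)\big)\le\exp\big(C\eps^2n^2-\tfrac12c\eps n^2\big).$$
Now fix $\eps$ small enough.
\end{proof}

The next estimate belongs to the theory of extremal errors for exponential weights (see \cite{LL}). We include a proof in the style of Bernstein and Szeg\H o.

\begin{prop}\label{cheb}
Uniformly over monic $q\in\cc[x]$ of degree $2N-1$,
$$\int|q(x)|e^{-x^2/2}dx\ge(4-\on o(1))(N/e)^N .$$
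\end{prop}

\begin{proof}
We may take $q$ real. Let $\tau=N^{-3/10}$, $M=N(1-2\tau^2)$, $x=\sqrt M(w+1/w)$, and
$$Y(w)=w^{2N-1}(1-w^2)\,q(x)\,e^{-Mw^2},\qquad U(w)=w^{2N}e^{-M(w^2-w^{-2})/2}.$$
Then $Y$ is entire and $Y(0)=M^{N-1/2}$. Write $\langle\cdot\rangle$ for the mean over $\torus$. The part of the integral over $|x|\le2\sqrt M$ equals $\pi\sqrt Me^{-M}\langle|Y|\rangle$. On $\torus$ we have $|U|=1$, and $iY/U$ is real. The boundedly convergent Fourier series of the square wave therefore gives
$$\langle|Y|\rangle\ge\big\langle (iY/U)\on{sgn}\on{Im}U\big\rangle=\frac4\pi\sum_{m\ge1\text{ odd}}\frac1m\on{Re}\langle YU^{m-1}\rangle .$$
On $|w|=e^{-\tau}$ one has $\log|U|\le-2N\tau+M\sinh2\tau\le-2N^{1/10}$. Moving the contour there shows that the terms with $m\ge3$ contribute $\on o(\langle|Y|\rangle)$. Thus the integral is at least $(4-\on o(1))M^Ne^{-M}$. Finally, $M^Ne^{-M}\sim(N/e)^N$ because $N\tau^4\to0$.
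\end{proof}

For the construction we need the Laguerre functions
$$\ell_{m,m'}(x):=\sqrt{m!\,m'!}\ [u^mv^{m'}]\,e^{-x^2/2+x(u+v)-uv}.$$
They are symmetric in $m,m'$, and expanding the exponential gives
$$\ell_{m,m+\alpha}(x)=(-1)^m\sqrt{m!/(m+\alpha)!}\ x^\alpha L_m^{(\alpha)}(x^2)e^{-x^2/2}.$$
With $h_m(t):=\sqrt{m!}\,[u^m]e^{tu+u^2/2}$, a Gaussian integration shows that
\begin{equation}\label{hl}
\int e^{tx}\ell_{m,m'}(x)\,dx=\sqrt{2\pi}\,e^{t^2/2}h_m(t)h_{m'}(t).
\end{equation}
The polynomials $h_m(is)$ are orthonormal for the standard Gaussian law, so $|\ell_{m,m'}|\le1$ by Fourier inversion.

\begin{prop}\label{laguerre}
Let $\alpha=|m-m'|$ be odd. Then $\|\ell_{m,m'}\|_1\le C\alpha$. If $m-N$ and $m'-N$ are fixed as $N\to\infty$, then, uniformly for $\eps\le\phi\le\pi/2-\eps$,
$$\ell_{m,m'}(2\sqrt N\cos\phi)=\frac{\sin\big(N\sin2\phi-(m+m'+1)\phi+3\pi/4\big)+\on o(1)}{\sqrt{\pi N\sin2\phi}} .$$
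In this case the integral of $|\ell_{m,m'}|$ over the rest of $(0,\infty)$ tends to $0$ if first $N\to\infty$ and then $\eps\to0$.
\end{prop}

\begin{proof}
Let $E=2(m+m'+1)$ and $\ell=\ell_{m,m'}$. The displayed formula is the Plancherel--Rotach formula \cite[Thm.\ 8.22.8]{Sz}. There the phase is $\frac E4(\sin2\phi-2\phi)+\frac{3\pi}4$ with $x=\sqrt E\cos\phi$. Its derivative in $E$ at fixed $x$ is $-\phi/2$, which gives the form above.

For the integral estimates put $y=\sqrt x\,\ell$ on $(0,\infty)$. By \cite[(5.1.1), (5.1.2)]{Sz},
$$\int y^2=\tfrac12,\qquad y''=(W-E)y,\qquad W(x)=x^2+(\alpha^2-\tfrac14)x^{-2}.$$
Hence $\int(y'^2+x^2y^2)\le E/2$ and $y^2\le\sqrt E$. Sonin's function $y'^2+(E-W)y^2$ vanishes at infinity and has derivative at least $-2xy^2$. It is therefore at most $2\int xy^2\le\sqrt E$. Thus $y^2\le2/\sqrt E$ for $2\alpha/\sqrt E\le x\le\sqrt E/2$. Together with $|\ell|\le1$ this gives
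$$\int_0^X|\ell|\le2\alpha/\sqrt E+3(X/\sqrt E)^{1/2}\qquad(X\le\sqrt E/2).$$
By Cauchy--Schwarz, the integral of $|\ell|$ over $x\ge\sqrt E/2$ is at most $1$, and the integral over $|x/\sqrt E-1|\le\eps$ is $\on O(\sqrt\eps)$. Beyond $x_0=(1+\eps)\sqrt E$ the maximum principle gives $|y(x)|\le E^{1/4}e^{-\sqrt{2\eps E}(x-x_0)}$. All assertions follow.
\end{proof}

\section{The fastest rate of convergence for linear statistics}\label{results}

We can now state our main result. Recall $\omega_n$ from \eqref{omega}.

\begin{theorem}\label{main}
As $n\to\infty$,
$$\inf_{f\in\calh}\delta_n(f)=(1+\on o(1))\,\omega_n .$$
Moreover, $\delta_n(f_n)=\on O(\omega_n)$ for the functions
\begin{equation}\label{explicit}
f_n(x)=\sum_{k\ge0}\frac{(2k+1)^{k-1}}{k!\,(4n)^k}\cos(2k+1)x=\cos x+\frac{\cos3x}{4n}+\cdots\qquad(n\ge2).
\end{equation}
\end{theorem}

The second theorem describes the test functions for which convergence is very fast.

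\begin{theorem}\label{inverse}
\begin{enumerate}
\item[(a)] For every $C_0$ there is $C$ such that, for all $n$ and all $f\in\calh$ with $\delta_n(f)\le C_0^n/n!$,
$$|\hat f_j|\le\sigma\,(C/\sqrt n)^{j-1}\qquad(1\le j\le n).$$
\item[(b)] Let $f\in\calh$ be fixed. If $f$ is a trigonometric polynomial of degree $d$, then $\delta_n(f)=n^{-n/d}e^{\on O(n)}$ as $n\to\infty$. Otherwise $\log\delta_n(f)=\on o(n\log n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (b), the polynomials of degree one are the fastest among fixed test functions. They are nevertheless far from the infimum. For $g=z/\sqrt2$ and $t=i\sqrt{2N}$, the number $|b_k(t)|$ is the modified Bessel function $I_k(2\sqrt N)$. Its power series shows that $|b_N|\asymp N^{N/2}/N!$ and $|b_{k+1}|\le N^{-1/2}|b_k|$ for $k\ge N$. Proposition \ref{bo} gives $|F(t)|\sim|b_N|^2$, and then \eqref{laplace} yields
$$\delta_n(\cos)\ge\frac{c}{N\cdot N!}\ge c\,\frac{2^n}{\sqrt n}\,\omega_n .$$
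\end{remark}

\begin{remark}
The factor $2^n$ has the following origin. For the functions in part (a), $\calf\Delta(s)$ turns out to be essentially $e^{-s^2/2}$ times a polynomial of degree $2N-1$. The leading coefficient depends on $f$ only through a bounded factor. For the trace this polynomial is a monomial, whereas it is better to have its zeros spread out like those of a Hermite polynomial. The functions \eqref{explicit} achieve this. They come from inverting $we^{-w^2/2}$, that is, from Lambert's function.
\end{remark}

\section{Test functions with a fast rate}\label{rigid}

We begin with a crude estimate that holds for all normalized $f$.

\begin{lemma}\label{crude}
Let $\eps^2=e^n(\delta+e^{-n^2/2})$. Then
$$|g_j|\le n(4n\eps)^{j/(2n)}\quad(j\le n),\qquad\sum_{j>n}j|g_j|^2\le N\eps^2 .$$
\end{lemma}

\begin{proof}
Splitting the integral at $|x|=n$ gives $\int e^{|x|}|\Delta|\le\eps^2$. By \eqref{var},
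$$\sum_{j>n}(j-n)|g_j|^2=\tfrac12(1-\erw S^2)=\int x\Delta(x)\,dx\le\eps^2,$$
which implies the second claim.

For the first we may assume $4n\eps<1$. By Proposition \ref{gessel} and \eqref{laplace}, $\|Qe^{\pm g}\|_2\le\eps$. Let $P_\pm=e^{\pm g}-Qe^{\pm g}$. The polynomial
$$1-P_+P_-=e^{-g}\,Qe^{g}+P_+\,Qe^{-g}$$
has only terms of degrees $n+1,\dots,2n$, and each coefficient is at most $2e^{1/4}\eps<3\eps$ in modulus. So $P_+$ has no zero in $|z|\le(4n\eps)^{-1/(2n)}$. For $j\le n$ we have $g_j=[z^j]\log P_+=-\frac1j\sum z_i^{-j}$, where the $z_i$ are the at most $n$ zeros of $P_+$.
\end{proof}

\begin{lemma}\label{powers}
Under \eqref{A}, one has $\|Q(g^m)\|_2^2\le C^nn^m(\delta+n^{-2n})$ for $1\le m\le n+2$.
\end{lemma}

\begin{proof}
Let $\Psi$ be an entire function with values in a Hilbert space, bounded by $C^n$ on $|t|\le cn$. On $|t|\le\sqrt n$ it differs from its Taylor polynomial of degree $4n$ by at most $C^nn^{-2n}$. By Bernstein's inequality, the maximum of such a polynomial on a disc is at most $(1+\sqrt2)^{4n}$ times its maximum on any diameter $J$. Hence
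\begin{equation}\label{interp}
\max_{|t|\le\sqrt n}\|\Psi(t)\|\le C^n\big(\max_{t\in J}\|\Psi(t)\|+n^{-2n}\big).
\end{equation}

Put $\delta'=\delta+n^{-2n}$. By \eqref{laplace}, $|F(is)|\le|s|e^{s^2/2}\delta$ for real $s$. So \eqref{Fbound} and \eqref{interp}, used with the imaginary diameter, give $|F(t)|\le C^n\delta'$ for $|t|\le\sqrt n$. Proposition \ref{gessel} then shows that $\|Qe^{tg}\|_2\le C^n\sqrt{\delta'}$ on the real diameter. Since $|g|\le C$ on $\torus$, we may apply \eqref{interp} to $\Psi(t)=Qe^{tg}$ and extend this bound to the disc. Cauchy's estimate now gives $\|Q(g^m)\|_2\le m!\,n^{-m/2}C^n\sqrt{\delta'}$.
\end{proof}

Upper bounds will come from the next lemma, which follows the scheme of \cite{JL,CJL}.

\begin{lemma}\label{firstorder}
Let $R\ge2$, $\sum_{j\ge1}2^j|g_j|\le C_0$ and $\sum_{j\ge1}R^j|g_j|\le C_0\sqrt n$. Define $\Delta_0$ by $\calf\Delta_0(s)=e^{-s^2/2}F_0(is)/(is)$. Then
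$$\delta\le C^nR^{-2n}+e^{-cn^2}\qquad\text{and}\qquad\delta\le\|\Delta_0\|_1+C^nR^{-4n}+e^{-cn^2}.$$
\end{lemma}

\begin{proof}
Cauchy's estimate on $|z|=R$ gives $\beta(t)\le R^{-n}(e^{C\sqrt n|t|}-1)$. By Plancherel's theorem, $\|\Delta_0\|_2\le C^nR^{-2n}$.

The hypotheses imply \eqref{A}, so Proposition \ref{bo} applies at $t=is$ for $|s|\le cn$. For $|s|>cn$ we have $|\calf\Delta_0(s)|\le e^{-s^2/4}$, and $|\calf\Delta(s)|\le(e^{-s^2/2}+e^{-c'n^2})/|s|$ by Proposition \ref{large}. Hence $\|\Delta-\Delta_0\|_2\le C^nR^{-4n}+e^{-cn^2}$. Both claims follow by using Cauchy--Schwarz on $[-n,n]$ and $|\Delta(x)|\le e^{-x^2/2}$ outside this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inverse}]
(b) Suppose that $\delta_n(f)\le n^{-\alpha n}$ for some $\alpha>0$ and infinitely many $n$. For these $n$, Lemma \ref{crude} gives $|g_j|\le n(Cn^{-\alpha/4})^j$ when $j\le n$. Hence $g_j=0$ for $j>4/\alpha$. Since $\delta_n(f)\le2$ always holds, this proves the last assertion.

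If $f$ has degree $d$, the upper bound is Lemma \ref{firstorder} with $R=n^{1/(2d)}$. The lower bound is Lemma \ref{powers} with $m=\lfloor n/d\rfloor+1$, because then $\|Q(g^m)\|_2\ge|g_d|^m$.\\

(a) Small $n$ are covered by enlarging $C$. Lemma \ref{crude} gives
\begin{equation}\label{quarter}
|g_j|\le n(Cn^{-1/4})^j\quad(j\le n),\qquad\sum_{j>n}j|g_j|^2\le C^nn^{-n}.
\end{equation}

\emph{Step 1: Reduction to a trigonometric polynomial.} Cut off the Fourier series of $f$ at degree $n^{5n}$. By \eqref{var} this changes $S$ by at most $n^{-2n}$ in $\on L^2$. To restore the normalization we multiply by $\sqrt{1+\eta}$, where $0\le\eta\le C^nn^{-n}$. The resulting function $\tilde f$ satisfies
\begin{equation}\label{trunc}
d_\calw\big(\tilde S,\caln(0,1+\eta)\big)\le\sqrt{1+\eta}\,\big(\delta_n(f)+n^{-2n}\big),\qquad\|Q\tilde g\|_*\le C^nn^{-n/2}.
\end{equation}
The second bound follows from \eqref{quarter} by Cauchy--Schwarz, since $\sum_{j\le n^{5n}}1/j=\on O(n\log n)$. Thus $\tilde f$ satisfies \eqref{A}, \eqref{quarter} and $\delta_n(\tilde f)\le C^nn^{-n}$. It suffices to treat $\tilde f$, and we drop the tildes. Lemma \ref{powers} gives
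\begin{equation}\label{Qgm}
\|Q(g^m)\|_2\le C^nn^{(m-n)/2}\qquad(1\le m\le n+2).
\end{equation}

\emph{Step 2: $|g_1|>1/100$.} By \eqref{quarter}, $\sum_{j\le4}j|g_j|^2\to1/2$. Hence $\|g^m\|_2\ge\|g\|_2^m\ge3^{-m}$. Take $m=\lceil3n/4\rceil$ and $\rho=1/100$. If $|g_1|\le\rho$, then $|g|\le3\rho^2$ on $|z|=\rho$, and
$$\|g^m-Q(g^m)\|_2\le\rho^{-n}(3\rho^2)^m\le3^m10^{-n}=\on o(3^{-m}).$$
By \eqref{Qgm} also $\|Q(g^m)\|_2=\on o(3^{-m})$, a contradiction.

\emph{Step 3: Counting zeros.} Define the power series $\varphi$ by $g=z\varphi(g)$. Lagrange's inversion formula reads
\begin{equation}\label{lagrange}
[z^k]g^m=\frac mk\,[u^{k-m}]\varphi(u)^k .
\end{equation}
Put $\psi(w)=\varphi(\sqrt nw)/g_1$. Let $A_0$ and $A_1$ be the Taylor polynomials of degree $n$ of $\psi^N$ and $\psi^{N+1}$. They equal $1$ at the origin. By \eqref{Qgm}, \eqref{lagrange} and Step 2, they are bounded by $C^n$ on the unit disc. The polynomial
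$$W:=(N+1)A_0'A_1-NA_0A_1'$$
vanishes to order at least $n$ at $0$, since the same expression formed with $\psi^N$ and $\psi^{N+1}$ is zero. Therefore $|W(w)|\le(C|w|)^n$ for $|w|\le1$.

The mean of $\log|1-\rho/a|$ over $\rho\in[\rho_0,2\rho_0]$ is bounded below by an absolute constant, for all $a,\rho_0>0$. The product $A_0A_1$ consists of at most $2n$ factors $1-w/w_i$. So there is $\rho\in[\rho_0,2\rho_0]$ with $|A_0A_1|\ge c^n$ on $|w|=\rho$, where $c$ is absolute. If $\rho_0$ is a small enough constant, then on this circle
$$\Big|(N+1)\frac{A_0'}{A_0}-N\frac{A_1'}{A_1}\Big|=\frac{|W|}{|A_0A_1|}<1 .$$
Let $n_0$ and $n_1$ be the numbers of zeros of $A_0$ and $A_1$ inside the circle. By the argument principle the integer $(N+1)n_0-Nn_1$ is zero. Thus $N$ divides $n_0$. As $n_0\le n$, we get $n_0=0$.

Consequently $A_0^{1/N}$ is holomorphic and bounded by $C$ on $|w|\le\rho_0$. Its Taylor series agrees with that of $\psi$ up to degree $n$. For $j\le n$, formula \eqref{lagrange} with $m=1$ now gives $|g_j|\le C^j(\rho_0\sqrt n)^{-(j-1)}$, which proves (a).
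\end{proof}

\section{The lower bound}\label{lower}

Consider, along any sequence of $n$, functions with $\delta_n(f)\le2\omega_n$. We must show that $\delta_n(f)\ge(1-\on o(1))\omega_n$. Replace $f$ by the function $\tilde f$ of Step 1 above, and rotate so that $g_1>0$. Then \eqref{A} holds, and
\begin{equation}\label{structure}
|g_j|\le(C/\sqrt n)^{j-1}\quad(j\le n),\qquad\|Qg\|_*^2+\eta\le C^nn^{-n}.
\end{equation}
Put
$$\Delta_\eta(x)=\pp(S\le x)-\pp(\sqrt{1+\eta}\,Z\le x),\qquad F_\eta(t)=F(t)+e^{\eta t^2/2}-1 .$$
This pair also satisfies \eqref{laplace}. By \eqref{trunc}, we have $\|\Delta_\eta\|_1\le3\omega_n$, and it suffices to prove that $\|\Delta_\eta\|_1\ge(1-\on o(1))\omega_n$.\\

\emph{Step 1: Asymptotics on large circles.} With $p=g-Qg$, write
$$G(\xi):=N^{-1/2}p(\sqrt N\xi/g_1)=\xi+A\xi^2+B\xi^3+\cdots .$$
By \eqref{structure} and the normalization, the $j$-th coefficient of $G$ is at most $C^{j-1}$ in modulus, and
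\begin{equation}\label{g1}
2g_1^2=1-|A|^2/N+\on O(N^{-2}).
\end{equation}
Let $t=\sqrt N/y$ with $y_1\le|y|\le y_0$. Here $y_0$ is a small constant and $y_1\in(0,y_0)$ is arbitrary but fixed. Error terms in $N$ may depend on $y_1$. The $k$-th coefficient of $e^{t(p-p^*)}$ is
$$b_k^p(t)=\Big(\frac{g_1}{\sqrt N}\Big)^k\frac1{2\pi i}\oint\exp\Big(\frac{NG(\xi)}y-\frac1{2y\xi}+\on O(N^{-1})\Big)\frac{d\xi}{\xi^{k+1}} .$$
We integrate over the circle through the small solution of $\xi G'(\xi)=y$, namely
$$\xi_y=y-2Ay^2+(8A^2-3B)y^3+\on O(y^4).$$
The phase $\Phi(\vartheta)=(G(\xi_ye^{i\vartheta})-G(\xi_y))/y-i\vartheta$ satisfies $\Phi(0)=\Phi'(0)=0$. It differs from $e^{i\vartheta}-1-i\vartheta$ by $\on O(y)$ in $\on C^3[-\pi,\pi]$. So $\on{Re}\Phi\le-c\vartheta^2$ if $y_0$ is small. Laplace's method and Stirling's formula give, uniformly,
\begin{equation}\label{saddle}
b_N^p(t)=\frac{(g_1t)^N}{N!}\exp\Big(N\Psi(y)+\Psi_1(y)-\frac1{2y\xi_y}+\on o(1)\Big),
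\end{equation}
where $\Psi(y)=G(\xi_y)/y-1-\log(\xi_y/y)$ and $\Psi_1(y)=-\frac12\log(-\Phi''(0))$. Both functions are holomorphic and uniformly bounded for $|y|\le y_0$, and both vanish at $0$. One computes
\begin{align*}
\Psi(y)&=Ay+(B-2A^2)y^2+\on O(y^3),\\
\frac1{y\xi_y}&=\frac1{y^2}+\frac{2A}y+3B-4A^2+\on O(y).
\end{align*}
The same contour shows that $|b^p_{N+j}(t)|=\on O\big(|b_N^p(t)|\,(\sqrt N|\xi_y|)^{-j}\big)$, uniformly in $j\ge1$.

For large $N$, \eqref{saddle} gives $|b_N^p(t)|\ge(c/y_0)^NN^{-N/2}$, with $c$ independent of $y_0$ and $y_1$. By \eqref{structure} we can therefore fix $y_0$ so small that the right side of \eqref{tailb} is $\on o(|b_N^p(t)|)$ and $e^{\eta t^2/2}-1=\on o(|b_N^p(t)b_N^p(\bar t)|)$. Since also $b^p_N(t)\to0$, Proposition \ref{bo} yields
$$F_\eta(t)=(1+\on o(1))\,b_N^p(t)\overline{b_N^p(\bar t)} .$$
Put $\rho_1=\on{Re}A$, $\rho_2=\on{Re}(B-2A^2)$ and $\lambda=-2\rho_1/\sqrt N$. Using \eqref{g1} and \eqref{saddle}, we obtain
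\begin{equation}\label{outer}
F_\eta(t)=\gamma_n\,t^{2N}\exp\big(-t^2/N+\lambda t+\Xi(y)+\eps(t)\big),\qquad\gamma_n=\frac{e^\theta}{2^NN!^2}.
\end{equation}
Here $\eps$ is holomorphic and uniformly $\on o(1)$ on the annulus, and
\begin{equation}\label{theta}
\theta=-|A|^2-\on{Re}(3B-4A^2)=(\on{Im}A)^2-3\rho_1^2-3\rho_2 .
\end{equation}
The function $\Xi$ is holomorphic for $|y|\le y_0$, with Taylor series
\begin{equation}\label{Xi}
\Xi(y)=(2N\rho_1+\on O(1))\,y+(2N\rho_2+\on O(1))\,y^2+\cdots .
\end{equation}
As $\theta$ is bounded, $\omega_n\asymp\gamma_n(N/e)^N$.\\

\emph{Step 2: Reduction to a polynomial.} Split the Laurent series of $\eps$ as $\eps_++\eps_-$, where $\eps_-$ contains the negative powers of $t$. Since $y_1$ was arbitrary, $\eps_+\to0$ uniformly on $|t|\le L\sqrt N$ for every fixed $L$. The function
$$P(t):=\frac{F_\eta(t)}{\gamma_nt}\exp\big(t^2/N-\lambda t-\eps_+(t)\big)$$
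is holomorphic on this disc. Let $k=2N-1$. On the annulus, \eqref{outer} gives
\begin{equation}\label{Pouter}
P(t)=t^k\exp\big(\Xi(\sqrt N/t)+\eps_-(t)\big).
\end{equation}
The right side continues $P$ to an entire function asymptotic to $t^k$. So $P$ is a monic polynomial of degree $k$, and its zeros lie in $|t|\le\sqrt N/y_0$.

Let $v=1-2/N$, and define $D$ by $\calf D(s)=\gamma_nP(is)e^{-vs^2/2+i\lambda s}$. By \eqref{laplace},
$$\calf D(s)=e^{-\eps_+(is)}\calf\Delta_\eta(s)\qquad\text{for }s=\on O(\sqrt N).$$
Let $\chi$ be the trapezoidal function that is $1$ on $[-L,L]$ and $0$ outside $[-L^2,L^2]$. It is the transform of a combination of two Fej\'er kernels with $\on L^1$ norm at most $(L+1)/(L-1)$. The function $\chi(s)(e^{-\eps_+(i\sqrt Ns)}-1)$ tends to $0$ in the Sobolev space $H^1(\rr)$. Since $\|u\|_1\le C\|\calf u\|_{H^1}$, it follows that
$$\|D\|_1\le\Big(\frac{L+1}{L-1}+\on o(1)\Big)\|\Delta_\eta\|_1+C\big\|(1-\chi(\cdot/\sqrt N))\calf D\big\|_{H^1}.$$
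If $L\ge1/y_0$ and $|s|\ge L\sqrt N$, then $|P(is)|\le(2|s|)^k$ and $|P'(is)|\le k(2|s|)^{k-1}$. For large $L$ the last term is thus at most $\gamma_nN^N(CL^2e^{-L^2/3})^N=\on o(\omega_n)$. As $L$ can be taken arbitrarily large,
\begin{equation}\label{DDelta}
\|D\|_1\le\|\Delta_\eta\|_1+\on o(\omega_n).
\end{equation}

Let $q$ be the monic polynomial of degree $k$ with $\erw q(t+Z)=v^{k/2}P(t/\sqrt v)$. Comparing Fourier transforms, we find
$$D(\lambda+\sqrt vx)=\gamma_nv^{-k/2}(2\pi v)^{-1/2}q(x)e^{-x^2/2}.$$
Since $v^{-k/2}\to e^2$, this gives
\begin{equation}\label{Dq}
\|D\|_1=(1+\on o(1))\frac{e^2\gamma_n}{\sqrt{2\pi}}\int|q(x)|e^{-x^2/2}dx .
\end{equation}

\emph{Step 3: The constant $\theta$.} By \eqref{DDelta}, the integral in \eqref{Dq} is $\on O((N/e)^N)$. Let $H_j$ be the monic orthogonal polynomials for the weight $e^{-x^2}$, with squared norms $\nu_j^2=\sqrt\pi\,j!\,2^{-j}$. They satisfy $|H_j(x)|e^{-x^2/2}\le\nu_j$ (see \cite{In}). Expand
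$$q=H_k+\alpha_1H_{k-1}+\alpha_2H_{k-2}+\cdots .$$
Then $|\alpha_j|\le\nu_{k-j}^{-1}\int|q|e^{-x^2/2}$. For fixed $j$ one has $\nu_{k-j}\asymp(N/e)^NN^{-1/4-j/2}$, so $\alpha_1=\on O(N^{3/4})$ and $\alpha_2=\on O(N^{5/4})$. As $\erw H_j(t+Z)=t^j+\frac{j(j-1)}4t^{j-2}+\cdots$, we obtain
$$P(t)=t^k+\on O(N^{3/4})\,t^{k-1}+\big(N^2+\on O(N^{5/4})\big)t^{k-2}+\cdots .$$
In the variable $y=\sqrt N/t$ this means that
$$\log\big(P(t)/t^k\big)=\on O(N^{1/4})\,y+\big(N+\on O(N^{1/2})\big)y^2+\cdots .$$
The coefficients of $y$ and $y^2$ in $\eps_-$ are $\on o(1)$. Comparison with \eqref{Xi} and \eqref{Pouter} therefore shows that $\rho_1\to0$ and $\rho_2\to1/2$. By \eqref{theta}, $\theta\ge-3/2-\on o(1)$. Now \eqref{Dq} and Proposition \ref{cheb} give
$$\|D\|_1\ge(1-\on o(1))\,\frac{\sqrt e}{2^NN!^2}\cdot\frac{4(N/e)^N}{\sqrt{2\pi}}=(1-\on o(1))\,\omega_n .$$
Together with \eqref{DDelta}, this proves the lower bound in Theorem \ref{main}. \qed

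\section{Test functions that attain the bound}\label{upper}

\emph{Step 1: The construction.} Let $V_N$ be even entire functions with real coefficients and $V_N(0)=0$, converging locally uniformly to a function $V$. Constants may depend on this sequence. Put
$$\Theta(w)=w\exp\Big(-\frac{w^2}2-\frac{V_N(w)}N\Big),\qquad g(z)=\sqrt N\,\Theta^{-1}\big(rz/\sqrt N\big).$$
The local inverse $\Theta^{-1}$ is odd, and it is holomorphic and uniformly bounded on a disc independent of $N$. Hence $g_1=r$, $g_2=0$ and $|g_j|\le(C/\sqrt N)^{j-1}$ for $0<r<1$. We choose $r$ so that $\sum jg_j^2=1/2$. Then $2r^2=1+\on O(N^{-2})$, and $r^{2N}\sim2^{-N}$. For $f=-g-g^*$, Lemma \ref{firstorder} with $R=c\sqrt n$ gives
\begin{equation}\label{red}
\delta_n(f)\le\|\Delta_0\|_1+\on o(\omega_n).
\end{equation}

In the Cauchy integral for $b_k(t)$ substitute $z=\sqrt N\Theta(w)/r$, with $w$ on a small fixed circle. Then $g(z)-g^*(z)=\sqrt N\zeta$, where
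$$\zeta=w-\Theta^{-1}\Big(\frac{r^2}{N\Theta(w)}\Big)=w-\frac{e^{w^2/2}}{2Nw}+\on O(N^{-2}).$$
On any fixed compact annulus around $0$, this formula defines for large $N$ an odd holomorphic map close to the identity. So we can invert it and regard $z$ as an odd, zero-free, holomorphic function of $\zeta$ on any such annulus. There $|z|\ge c\sqrt N$ and $\zeta z'/z\to1-\zeta^2$. Moreover,
$$z^{-N}=r^N(\sqrt N\zeta)^{-N}e^{N\zeta^2/2}a_N(\zeta),$$
where $a_N$ is even and, uniformly,
\begin{equation}\label{a}
a_N(\zeta)=\Big(\frac\zeta w\Big)^Ne^{N(w^2-\zeta^2)/2+V_N(w)}\ \longrightarrow\ a_\infty(\zeta):=\exp\Big(V(\zeta)-\frac{(1-\zeta^2)e^{\zeta^2/2}}{2\zeta^2}\Big).
\end{equation}

\emph{Step 2: Expansion in Laguerre functions.} Let $a(\zeta)=\sum\hat a_l\zeta^l$ be holomorphic near the annulus $1/2\le|\zeta|\le2$, and let $\|a\|$ be its maximum modulus there. For $M\in\{n,N\}$ put
$$T_M[a](t):=\frac{\sqrt{M!}}{2\pi i}\oint e^{tu+u^2/2}a(u/\sqrt N)\frac{du}{u^{M+1}}=\sum_{l\le M}\hat a_l\,\mu_{M,l}\,h_{M-l}(t).$$
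The weights $\mu_{M,l}=N^{-l/2}\sqrt{M!/(M-l)!}$ lie in $[0,1]$ and tend to $1$ for fixed $l$. With $u=\sqrt N\zeta$, an integration by parts gives
$$b_k(t)=\frac1{2\pi i}\oint e^{tu}z^{-k}\frac{dz}z=\frac tk\cdot\frac1{2\pi i}\oint e^{tu}z^{-k}\,du .$$
Moving the contours to $|\zeta|=1$, we get for $j\ge0$
$$b_{N+j}(t)=\frac{r^N}{\sqrt{N!}}\,T_N\Big[a_Nz^{-j}\frac{\zeta z'}z\Big](t)=\frac{t\,r^N}{(N+j)\sqrt{n!}}\,T_n[a_Nz^{-j}](t).$$
As $g$ has real coefficients, $F_0=\sum_{j\ge0}(j+1)b_{N+j}^2$. Inserting each of the two expressions once and using \eqref{hl}, we find
\begin{equation}\label{Delta0}
\Delta_0=\frac{r^{2N}}{\sqrt{2\pi\,n!\,N!}}\sum_{j\ge0}\frac{j+1}{N+j}\,\Lambda\Big[a_Nz^{-j},\,a_Nz^{-j}\frac{\zeta z'}z\Big],
\end{equation}
where
$$\Lambda[a,b]:=\sum_{l\le n}\sum_{l'\le N}\hat a_l\,\hat b_{l'}\,\mu_{n,l}\,\mu_{N,l'}\,\ell_{n-l,N-l'} .$$

If $a$ and $b$ are both even or both odd, only Laguerre functions with odd index difference occur. Proposition \ref{laguerre} and $|\hat a_l|\le2^{-|l|}\|a\|$ then give
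\begin{equation}\label{bilinear}
\|\Lambda[a,b]\|_1\le C\|a\|\,\|b\| .
\end{equation}
In particular, all series in \eqref{Delta0} converge in $\on L^1$.

Next let $a,b$ be fixed even Laurent polynomials with real coefficients. Then $\Lambda[a,b]$ is odd. By Proposition \ref{laguerre}, locally uniformly for $0<\phi<\pi/2$,
$$\Lambda[a,b](2\sqrt N\cos\phi)=\frac{\on{Im}\big(e^{iN(\sin2\phi-2\phi)+3\pi i/4}\,(ab)(e^{i\phi})\big)+\on o(1)}{\sqrt{\pi N\sin2\phi}},$$
and the rest of the half line is negligible in $\on L^1$. The function $\sin2\phi-2\phi$ has no critical point in this interval, and $|\sin|$ has mean $2/\pi$. Hence
\begin{equation}\label{limit}
\|\Lambda[a,b]\|_1\longrightarrow\frac8{\pi\sqrt{2\pi}}\int_0^{\pi/2}|(ab)(e^{i\phi})|\sqrt{\tan\phi}\,d\phi .
\end{equation}
By \eqref{bilinear}, this extends to even functions with real coefficients that are holomorphic near the annulus, and to sequences of even functions converging to them in $\|\cdot\|$.

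Since $\|z^{-j}\|\le(C/\sqrt N)^j$, \eqref{bilinear} also shows that the terms with $j\ge1$ in \eqref{Delta0} contribute $\on o(\omega_n)$. Combining \eqref{red}, \eqref{Delta0} and \eqref{limit}, we arrive at
\begin{equation}\label{functional}
\limsup_{n\to\infty}\frac{\delta_n(f)}{\omega_n}\le\frac2{\pi\sqrt e}\int_0^{\pi/2}|a_\infty(e^{i\phi})|^2\,\varpi(\phi)\,d\phi,\qquad\varpi(\phi):=2\sin\phi\sqrt{\tan\phi}.
\end{equation}

\emph{Step 3: The choice of $V$.} Let $V_0$ be an even real polynomial with $V_0(0)=0$, and take
$$V_N(\zeta)=V(\zeta)=V_0(\zeta)+\frac{(1-\zeta^2)e^{\zeta^2/2}-1}{2\zeta^2}+\frac14+\frac{\zeta^2}2 .$$
This function is entire and vanishes at $0$. By \eqref{a}, $|a_\infty|^2=\sqrt e\,e^{2\on{Re}V_0}$ on $\torus$. So the right side of \eqref{functional} is the mean of $e^u\varpi$ over $[0,\pi/2]$, where $u(\phi)=2\on{Re}V_0(e^{i\phi})$. Such functions $u$ are uniformly dense among the real continuous functions of mean zero on $[0,\pi/2]$.

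Now $\log\varpi$ has mean zero. Let $u_K$ be $-\log\varpi$ truncated at $\pm K$. As $K\to\infty$, dominated convergence shows that the mean of $u_K$ tends to $0$ and that of $e^{u_K}\varpi$ tends to $1$. The right side of \eqref{functional} can therefore be made arbitrarily close to $1$. This proves that $\inf_f\delta_n(f)\le(1+\on o(1))\omega_n$.\\

It remains to treat \eqref{explicit}. By Lagrange's formula, the inverse of $we^{-w^2/2}$ is
$$G_0(\xi)=\sum_{k\ge0}\frac{(2k+1)^{k-1}}{2^kk!}\,\xi^{2k+1}.$$
So the normalized version of $-f_n$ has $g(z)=r\sqrt{2n}\,G_0(z/\sqrt{2n})$, with $2r^2=1+\on O(N^{-2})$. This is the function of Step 1 for
$$V_N(w)=N\Big(\frac N{2nr^2}-1\Big)\frac{w^2}2\ \longrightarrow\ \frac{w^2}2 .$$
Since $\varpi$ is integrable, \eqref{functional} gives $\delta_n(f_n)=\on O(\omega_n)$. The proof of Theorem \ref{main} is complete. \qed

\end{document}
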